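# Safe Robust Domains of Stabilization for Discrete-Time Nonlinear Systems: Exact Characterization by a Zubov Equation Without Minima or Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zubov's equation describes the safe domain of attraction of an autonomous discrete-time system exactly. Its classical extensions to systems with inputs or disturbances contain minima and maxima, and their solutions need not be differentiable. Log-sum-exp smoothing of these terms can change the domain. We introduce a Zubov equation on the state space in which both operations are replaced by averages of a barrier function. We consider continuous dynamics, compact input and disturbance sets, an open safe set, and a compact target that is locally robustly asymptotically stabilizable. For stage costs that decay fast enough at the target, the equation, read as a threshold condition, has exactly one bounded measurable solution vanishing continuously at the target. This solution is a continuous robust control Lyapunov function, and its strict 1-sublevel set is exactly the safe robust domain of stabilization. If the dynamics are also smooth in the state and Lipschitz in the input and the disturbance, the stage cost and the averaging measures can be chosen so that the solution is $C^\infty$ on the domain and $C^r$ on the whole state space, for any prescribed finite $r$. The characterization, continuity and uniqueness theorems of Serry, Li, Zhou, Zhang and Liu are recovered as a special case.

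**Keywords:** Safety, Zubov's theorem, robust stabilization, control Lyapunov functions, nonlinear systems

## I. Introduction

The safe robust domain of stabilization (DOS) of a control system consists of the states from which a controller can drive the system to a target without violating the state constraints, whatever the disturbance does. In the absence of inputs and disturbances, it is the safe domain of attraction (DOA). In this paper, we study how to characterize this set, for discrete-time nonlinear systems, by a uniquely solvable equation that contains no optimization and has a smooth solution.

In the literature, exact characterizations are usually obtained by Zubov's method. In continuous time, the method covers disturbances [2], differential games [3] and state constraints [4], [5], with solutions understood in the viscosity sense. Discrete-time Zubov equations go back to [6]. Disturbances and state constraints are treated in [7], and min–max dynamic programming for perturbed control systems is studied in [8]. The optimization terms in these equations produce kinks in the solutions and complicate residual-based learning.

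Serry, Li, Zhou, Zhang and Liu [1] removed the non-smooth term associated with state constraints. For a continuous autonomous system with a locally exponentially stable origin and an open safe set, they showed that their equation has a unique bounded solution vanishing continuously at the origin. They also showed that this solution is continuous and that its strict 1-sublevel set is the safe DOA [1, Theorems 2 and 11, Corollary 1]. Disturbances and inputs were left for future work.

Recently, these two extensions have been treated separately, under local $\ell_p$ stability or stabilizability. Disturbances and state constraints are covered in [9], and inputs without state constraints in [10]. Both works remove the optimization over successors by posing the equation on the space of compact subsets of $\mathbb R^n$. The resulting functions are shown to be continuous. In the controlled case, their restrictions to points need not decrease under any input [11].

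Another option is to replace minima and maxima by log-sum-exp averages [12], [13]. As Section IX shows, this can give the wrong domain at every temperature. Smooth control Lyapunov functions (CLFs) are known to exist in discrete time [14], but they come from smoothing arguments and are not singled out by an equation.

In this work, we introduce an equation on $\mathbb R^n$ that handles inputs, disturbances and state constraints together. Assuming continuous dynamics, compact input and disturbance sets, an open safe set, and a locally asymptotically stabilizable compact target, we prove the following.

1. For every stage cost whose min–max value tends to zero at the target, the equation has a unique bounded measurable solution vanishing continuously there. Such costs always exist. The solution is continuous, characterizes the DOS exactly, and is a robust CLF on all of it (Theorems 4, 5 and 7). In this generality the equation is read as a threshold condition.
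2. A bound on the residual gives a relative error bound and an inner estimate of the DOS (Theorem 8).
3. Suppose that the dynamics are smooth in the state and Lipschitz in the input and the disturbance. Then suitable averaging measures, and a stage cost built from a local CLF and growth bounds on the dynamics, make the solution $C^\infty$ on the DOS. After scaling the cost, the solution is $C^r$ on $\mathbb R^n$ for any prescribed finite $r$ (Corollary 1).

The construction uses a weight that is zero when the one-step decrease is slightly below the stage cost and infinite when it is slightly above. On continuous functions, the resulting operator differs from the min–max operator by at most a fixed fraction of the stage cost. This bound involves no modulus of continuity, so it persists up to the unknown boundary of the DOS.

Several ingredients are borrowed. Encoding the constraints by a cost that blows up is taken from [1]. The threshold form of our operator resembles shortfall risk [15], and the level-by-level induction is the causality argument of Dijkstra-type methods [16]. Deriving a cost from a CLF is the idea of inverse optimality [17]. Theorem 8 is a discrete-time, two-player counterpart of the relative residual bounds in [18].

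Section II collects notation, and Section III states the problem. The operator is constructed in Section IV and the value functions in Section V. Section VI characterizes the DOS, and Section VII treats the Zubov equation. Smoothness is proved in Section VIII. Section IX gives two examples, and Section X concludes.

## II. Notation and Preliminaries

We write $a\wedge b=\min\{a,b\}$ and use the conventions $1/0=\infty$, $1/\infty=0$ and $\exp(-\infty)=0$. Continuity of extended-valued functions refers to the usual topology of $[-\infty,\infty]$. Smooth means $C^\infty$, and $\partial^j$ denotes a partial derivative of order $j$. The Euclidean norm is $\|\cdot\|$, and $|x|_{\mathcal A}$ is the distance from $x$ to $\mathcal A$. A function $v$ *vanishes continuously at* $\mathcal A$ if $\sup\{|v(x)|:|x|_{\mathcal A}\le r\}\to0$ as $r\to0$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning.

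**Lemma 1** ([19, Proposition 7]). For each $\beta\in\mathcal{KL}$ there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ such that $\alpha_1(\beta(s,t))\le\alpha_2(s)e^{-t}$ for all $s,t\ge0$.

**Lemma 2.** Let $\Omega\subseteq Z\subseteq\mathbb R^N$ be open, and let $\psi:Z\to\mathbb R$ be $C^r$ on $\Omega$ and zero elsewhere. Suppose that $\psi$ and its derivatives of order at most $r$ tend to zero at each point of $Z\cap\partial\Omega$. Then $\psi$ is $C^r$ on $Z$, and its derivatives vanish outside $\Omega$.

*Proof.* Let $z_0\in Z\cap\partial\Omega$, and let $z\in\Omega$ be close to $z_0$. Apply the mean value theorem on the part of the segment $[z_0,z]$ that follows its last point outside $\Omega$. This gives $\psi(z)=o(\|z-z_0\|)$, which proves the case $r=1$. The general case follows by induction. ∎

## III. Problem Setup

We study the system

$$x_{k+1}=f(x_k,u_k,d_k),\qquad k\in\mathbb Z_+, \tag{1}$$

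with state $x_k\in\mathbb R^n$, input $u_k\in U$ and disturbance $d_k\in\Delta$. A *strategy* $\sigma$ selects $u_k$ as a function of $k$ and $d_0,\dots,d_{k-1}$. In particular, a state feedback and an initial state determine a strategy. The trajectory from $x$ under $\sigma$ and a disturbance sequence $\mathbf d$ is denoted by $\varphi_x^{\sigma,\mathbf d}$. The next two assumptions hold throughout.

**Assumption 1.** The sets $U$ and $\Delta$ are nonempty compact subsets of Euclidean spaces, and $f$ is continuous. The safe set $\mathcal X\subseteq\mathbb R^n$ is open, and the target $\mathcal A\subseteq\mathcal X$ is nonempty and compact.

**Assumption 2.** There are $r_0>0$ and $\beta\in\mathcal{KL}$ such that each $x$ with $|x|_{\mathcal A}\le r_0$ has a strategy $\sigma$ satisfying $|\varphi_x^{\sigma,\mathbf d}(k)|_{\mathcal A}\le\beta(|x|_{\mathcal A},k)$ for all $\mathbf d$ and $k$.

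The safe robust DOS is

$$\mathcal D:=\Big\{x:\ \exists\sigma\ \forall\mathbf d,\ \ \varphi_x^{\sigma,\mathbf d}(k)\in\mathcal X\ \ \forall k,\ \ \lim_{k\to\infty}|\varphi_x^{\sigma,\mathbf d}(k)|_{\mathcal A}=0\Big\}.$$

A *stage cost* is a continuous function $g:\mathbb R^n\to[0,\infty]$ that is zero exactly on $\mathcal A$, is infinite exactly outside $\mathcal X$, and tends to infinity as $\|x\|\to\infty$. It is therefore bounded away from zero outside each neighborhood of $\mathcal A$. Its min–max value is

$$J(x):=\inf_\sigma\sup_{\mathbf d}\sum_{k=0}^\infty g(\varphi_x^{\sigma,\mathbf d}(k)).$$

Write $Bv(x):=\inf_{u\in U}\sup_{d\in\Delta}v(f(x,u,d))$. After the first disturbance is fixed, the remainder of a strategy is again a strategy. Hence

$$J\ge g+BJ. \tag{2}$$

**Assumption 3.** The function $g$ is a stage cost, and $J$ vanishes continuously at $\mathcal A$.

**Remark 1.** Such a cost always exists. With $\alpha_1,\alpha_2$ from Lemma 1, any stage cost satisfying $g\le C\alpha_1(|\cdot|_{\mathcal A})$ near $\mathcal A$ has $J\le 2C\alpha_2(|\cdot|_{\mathcal A})$ near $\mathcal A$. One example is
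$$g(x)=\alpha_1(|x|_{\mathcal A})\big(1+1/\operatorname{dist}(x,\mathbb R^n\setminus\mathcal X)\big).$$
Under the hypotheses of [1], the product $g=\gamma\alpha$ used there satisfies Assumption 3. Under the $\ell_p$ hypotheses of [9], [10], so does any stage cost with $g\le C|\cdot|_{\mathcal A}^p$ near $\mathcal A$.

Assumption 3 is in force until Section VIII-C, where particular costs are constructed.

## IV. An Optimization-Free Bellman Operator

In this section, we construct the operator that replaces $g+B$. Fix $\varepsilon\in(0,1/2]$ and Borel probability measures $\mu$ on $U$ and $\nu$ on $\Delta$ with full support. Define

$$\ell(t):=\begin{cases}0,&t\le1-\varepsilon,\\[2pt] \exp\Big(\dfrac1{1+\varepsilon-t}-\dfrac1{t-1+\varepsilon}\Big),&|t-1|<\varepsilon,\\[6pt] \infty,&t\ge1+\varepsilon.\end{cases}$$

This function is continuous and nondecreasing, and $\ell(1)=1$. For a Borel function $\tau:U\times\Delta\to[-\infty,\infty)$, let

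$$\mathcal M[\tau]:=\int_U\Big(\int_\Delta\frac{\mathrm d\nu(d)}{\ell(\tau(u,d))}\Big)^{-1}\mathrm d\mu(u)\in[0,\infty].$$

Thus $\mathcal M$ takes the harmonic mean of $\ell(\tau)$ over disturbances, and then the arithmetic mean over inputs. It is nondecreasing in $\tau$.

For $|t-1|<\varepsilon$ we have $(\ln\ell)'(t)\ge2/\varepsilon^2\ge1$, and hence $t(\ln\ell)'(t)\ge1/\varepsilon^2$. Both means are positively homogeneous, so

$$\mathcal M[\tau+c]\ge e^c\mathcal M[\tau]\quad(c\ge0),\qquad \mathcal M[c\tau]\ge c^{1/\varepsilon^2}\mathcal M[\tau]\quad(c\ge1). \tag{3}$$

If $\tau$ is continuous, then

$$\mathcal M[\tau]=\begin{cases}0&\text{if }\max_u\min_d\tau<1-\varepsilon,\\ \infty&\text{if }\max_u\min_d\tau>1+\varepsilon.\end{cases} \tag{4}$$

In the first case, for every $u$ the inner integrand is infinite on a nonempty open subset of $\Delta$. In the second case, the inner integral is zero on a nonempty open subset of $U$. Full support then gives (4).

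Call $v:\mathbb R^n\to(-\infty,\infty]$ *admissible* if it is bounded below and $v(f(x,\cdot,\cdot))$ is Borel for each $x$. For such $v$, for $x\in\mathcal X\setminus\mathcal A$ and for $s\in\mathbb R$, define

$$\Phi(x,s,v):=\mathcal M\Big[\frac{s-v(f(x,\cdot,\cdot))}{g(x)}\Big].$$

This quantity is zero for $s\le\inf v$. By (3), there is a unique $Tv(x)\in(-\infty,\infty]$ such that

$$\Phi(x,s,v)<1\ \text{ for }s<Tv(x),\qquad\Phi(x,s,v)>1\ \text{ for }s>Tv(x). \tag{5}$$

Outside $\mathcal X$, we put $Tv:=\infty$.

**Lemma 3.** Let $v,v'$ be admissible, $l\in\mathbb R$ and $\eta\ge0$. The following conclusions hold on $\mathbb R^n\setminus\mathcal A$.

1. If $v\le v'+\eta$, then $Tv\le Tv'+\eta$.
2. If $v\wedge l=v'\wedge l$, then $\Phi(x,s,v)=\Phi(x,s,v')$ for $x\in\mathcal X\setminus\mathcal A$ and $s\le l+g(x)/2$. Consequently, $Tv\wedge(l+g/2)=Tv'\wedge(l+g/2)$.
3. If $v\wedge l\le v'+\eta$, then $Tv\wedge(l+g/2)\le Tv'+\eta$.
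4. If $v$ is continuous, then $Tv$ is continuous and
$$(1-\varepsilon)g+Bv\le Tv\le(1+\varepsilon)g+Bv. \tag{6}$$

*Proof.* Item 1 follows from $\Phi(x,s+\eta,v)\ge\Phi(x,s,v')$. For item 2, wherever $v$ and $v'$ differ, both are at least $l$. The corresponding arguments of $\ell$ are then at most $1/2\le1-\varepsilon$, so both weights are zero. Item 3 follows by applying item 2 to $v$ and $v\wedge l$, and then item 1 to $v\wedge l$ and $v'$.

The bounds (6) follow from (4) and (5). They also give continuity at points outside $\mathcal X$.

Now let $x\in\mathcal X\setminus\mathcal A$, and suppose first that $v$ is bounded. For $s<s'$ and all $y$ near $x$, compactness of $U\times\Delta$ gives
$$\Phi(y,s',v)\ge\Phi(x,s,v),\qquad \Phi(y,s,v)\le\Phi(x,s',v).$$
Thus $Tv(y)\le s'$ if $s>Tv(x)$, and $Tv(y)\ge s$ if $s'<Tv(x)$. This proves continuity at $x$. For unbounded $v$, item 2 shows that $Tv\wedge l=T(v\wedge l)\wedge l$ is continuous for every $l$, which suffices. ∎

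## V. Value Functions and Their Properties

In this section, we obtain the value functions by iterating $T$. Put $\mathcal V_0:=0$, and let $\mathcal V_{k+1}$ equal $T\mathcal V_k$ outside $\mathcal A$ and zero on $\mathcal A$.

By induction, each $\mathcal V_k$ is continuous and satisfies $0\le\mathcal V_k\le(1+\varepsilon)J$. Indeed, the bounds follow from (2) and (6), continuity outside $\mathcal A$ from Lemma 3, and continuity on $\mathcal A$ from the bounds and Assumption 3. The sequence is nondecreasing by Lemma 3(1). We define

$$\mathcal V:=\lim_{k\to\infty}\mathcal V_k,\qquad\mathcal W:=1-\exp(-\mathcal V).$$

Then $g/2\le\mathcal V\le(1+\varepsilon)J$. In particular, $\mathcal V$ vanishes continuously at $\mathcal A$ and is positive elsewhere.

**Theorem 4.** The functions $1-\exp(-\mathcal V_k)$ converge to $\mathcal W$ uniformly on $\mathbb R^n$. Hence $\mathcal W$ and $\mathcal V$ are continuous, and $\{\mathcal V\le l\}$ is a compact subset of $\mathcal X$ for each finite $l$. Moreover, $\mathcal V=T\mathcal V$ outside $\mathcal A$.

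*Proof.* Given $\eta>0$, choose $r,c>0$ such that $\mathcal V\le\eta$ where $|x|_{\mathcal A}\le r$, and $g\ge2c$ elsewhere. We claim that
$$\mathcal V_{k+j}\wedge kc\le\mathcal V_k+\eta\qquad(j,k\in\mathbb Z_+).$$
This is clear for $k=0$. The step from $k$ to $k+1$ follows from the choice of $r$ where $|x|_{\mathcal A}\le r$, and from Lemma 3(3) with $l=kc$ elsewhere. Letting $j\to\infty$ gives

$$\mathcal V\wedge kc\le\mathcal V_k+\eta. \tag{7}$$

Therefore $0\le e^{-\mathcal V_k}-e^{-\mathcal V}\le\eta+e^{-kc}$, which proves uniform convergence. Compactness of the sublevel sets follows from continuity and $\mathcal V\ge g/2$.

Outside $\mathcal A$, we have $T\mathcal V\ge\mathcal V_{k+1}$ for every $k$, so $T\mathcal V\ge\mathcal V$. Conversely, (7) and Lemma 3(3) give $T\mathcal V\wedge kc\le\mathcal V+\eta$. Let $k\to\infty$ and then $\eta\to0$. ∎

## VI. Characterizing the DOS Using the Value Functions

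We now show that replacing optimization by averaging leaves the domain unchanged.

**Theorem 5.** We have

$$\mathcal D=\{x:\mathcal V(x)<\infty\}=\{x:\mathcal W(x)<1\},\qquad(1-\varepsilon)J\le\mathcal V\le(1+\varepsilon)J.$$

In particular, $\mathcal D$ is open. Moreover, there is a feedback $\hat u:\mathcal D\to U$ such that

$$\max_{d\in\Delta}\mathcal V(f(x,\hat u(x),d))\le\mathcal V(x)-(1-\varepsilon)g(x),\qquad x\in\mathcal D. \tag{8}$$

Under any such feedback, all trajectories starting in $\mathcal D$ remain in $\mathcal D$ and converge to $\mathcal A$.

*Proof.* Outside $\mathcal A$, Theorem 4 and (6) give $\mathcal V\ge(1-\varepsilon)g+B\mathcal V$. This also holds on $\mathcal A$, where (2) gives $B\mathcal V\le(1+\varepsilon)BJ\le(1+\varepsilon)J=0$. The extrema in $B\mathcal V$ are attained, so a feedback satisfying (8) exists on $\{\mathcal V<\infty\}$.

Let $\mathcal V(x)<\infty$. Summing (8) along any closed-loop trajectory gives $(1-\varepsilon)\sum_kg(x_k)\le\mathcal V(x)$. Hence the trajectory stays in $\mathcal X$ and converges to $\mathcal A$, so $x\in\mathcal D$. This also proves the lower bound $(1-\varepsilon)J\le\mathcal V$.

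Now let $\mathcal V(x)=\infty$. At each $y\in\mathcal X$ with $\mathcal V(y)=\infty$, the upper bound in (6) gives $B\mathcal V(y)=\infty$. Thus every input can be answered by a disturbance for which $\mathcal V(f(y,u,d))=\infty$. Against any strategy, these answers produce a trajectory from $x$ that either leaves $\mathcal X$ or stays in $\{\mathcal V=\infty\}$. The latter set has positive distance from $\mathcal A$. Therefore $x\notin\mathcal D$. ∎

## VII. Lyapunov and Zubov Equations

In this section, we characterize the value functions as unique solutions. By Theorem 4, $\mathcal V$ solves the Lyapunov equation

$$v=Tv\quad\text{on }\mathbb R^n\setminus\mathcal A. \tag{9}$$

In terms of $w=1-\exp(-v)$, we obtain the Zubov equation

$$\int_U\left(\int_\Delta\ell\Big(\frac1{g(x)}\ln\frac{1-w(f(x,u,d))}{1-w(x)}\Big)^{-1}\mathrm d\nu(d)\right)^{-1}\mathrm d\mu(u)=1 \tag{10}$$

for $x\in\mathcal X\setminus\mathcal A$, with $w=1$ outside $\mathcal X$.

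Precisely, a bounded function $w\le1$ *solves* (10) if $v=-\ln(1-w)$ is admissible and satisfies (9). Thus $w(x)$ is the threshold at which the left side of (10) crosses $1$, and $w(x)=1$ if there is no crossing. For finite $U$ and $\Delta$, the function $\Phi$ is continuous in $s$, so (10) is an ordinary equality wherever $w(x)<1$. Theorem 10 gives the same conclusion for $\mathcal W$ in the smooth setting.

### A. Uniqueness

**Lemma 6.** Let $v,v'$ be admissible and vanish continuously at $\mathcal A$, and let $m\in(0,\infty]$. If $v\wedge m\le Tv$ and $Tv'\wedge m\le v'$ outside $\mathcal A$, then $v\wedge m\le v'$ on $\mathbb R^n$.

*Proof.* Given $\eta>0$, choose $r,c>0$ such that $v\le v'+\eta$ where $|x|_{\mathcal A}\le r$, and $g\ge2c$ elsewhere. Put $l_k:=(\inf v'+kc)\wedge m$.

We show by induction that $v\wedge l_k\le v'+\eta$. The case $k=0$ is clear, and only points with $|x|_{\mathcal A}>r$ need to be considered. At these points, Lemma 3(3) gives

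$$v\wedge l_{k+1}\le Tv\wedge(l_k+c)\wedge m\le(Tv'+\eta)\wedge m\le v'+\eta.$$

Let $k\to\infty$ and then $\eta\to0$. ∎

**Theorem 7.** The function $\mathcal W$ is the only solution of (10) that vanishes continuously at $\mathcal A$.

*Proof.* If $w$ is such a solution, apply Lemma 6 with $m=\infty$ to $-\ln(1-w)$ and $\mathcal V$, in both orders. ∎

**Remark 2.** If $U$ and $\Delta$ are singletons, then $Tv=g+v\circ f$, and measurability is automatic. Equation (10) becomes
$$1-w=e^{-g}(1-w\circ f),$$
which is the Zubov equation of [1]. Theorems 4, 5 and 7 then give Theorem 2, Corollary 1 and Theorem 11 of [1]. The restriction $w\le1$ loses nothing. If $w$ is any bounded real solution vanishing continuously at the origin, then so are $w\wedge1$ and $1-|1-w|$. Both equal $\mathcal W$ by Theorem 7, so $w=\mathcal W$.

### B. Error bounds for approximate solutions

**Theorem 8.** Let $m\in(0,\infty]$ and $\lambda\ge1$. Let $v$ be admissible, vanish continuously at $\mathcal A$, and satisfy $v\ge m$ outside $\mathcal X$. Suppose that, for all $x\in\mathcal X\setminus\mathcal A$ and $s<m$,

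$$\Phi(x,s,v)\le\lambda\ \text{ if }s<v(x),\qquad\Phi(x,s,v)\ge1/\lambda\ \text{ if }s>v(x). \tag{11}$$

Then, with $c:=\lambda^{\varepsilon^2}$,

$$\{\mathcal V<m/c\}\subseteq\{v<m\}\subseteq\mathcal D,\qquad\mathcal V/c\le v\le c\mathcal V\ \text{ on }\{v<m\}.$$

At a point where $v(x)$ is finite, the residual bound $|\ln\Phi(x,v(x),v)|\le\ln\lambda$ implies (11).

*Proof.* For $v(x)<s<m$, (3) gives $\Phi(x,cs,cv)\ge1$. Hence $T(cv)\wedge cm\le cv$ outside $\mathcal A$. For $s<v(x)\wedge m$, (3) gives $\Phi(x,s/c,v/c)\le1$. Hence $(v\wedge m)/c\le T(v/c)$ outside $\mathcal A$.

Lemma 6, applied at the levels $cm$ and $m/c$, yields $\mathcal V\wedge cm\le cv$ and $v\wedge m\le c\mathcal V$. These inequalities and Theorem 5 imply all the claims. ∎

## VIII. Smoothness of the Value Functions

In this section, we show that smoothness near the target propagates to the entire DOS and across its boundary. We then show that it can always be arranged near the target. The following assumption holds throughout the section.

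**Assumption 4.** The map $f$ is smooth in $x$, with all $x$-derivatives jointly continuous. The map $f(x,\cdot,\cdot)$ is Lipschitz, with a locally bounded constant $L(x)$. There are $b,\omega>0$ such that every closed ball of radius $\rho\le1$ centered in $U$ has $\mu$-measure at least $b\rho^\omega$, and likewise for $\Delta$ and $\nu$.

**Remark 3.** The last condition does not restrict $U$ or $\Delta$. A compact subset of $\mathbb R^p$ has $2^{-i}$-nets with $O(2^{ip})$ points. If $\mu_i$ is uniform on such a net, then $\sum_{i\ge1}2^{-i}\mu_i$ satisfies the condition with $\omega=p+1$. Uniform measures on boxes and on finite sets also satisfy it.

### A. Differentiating the mean

The next lemma shows that the singular values of $\ell$ do not obstruct differentiability at a threshold.

**Lemma 9.** Let $Z\subseteq\mathbb R^N$ be open. Let $\tau:Z\times U\times\Delta\to\mathbb R$ be smooth in $z$, with $\tau$ and its $z$-derivatives jointly continuous. Suppose that each $\tau(z,\cdot,\cdot)$ is $K$-Lipschitz, where $K\ge2$. Put $F(z):=\mathcal M[\tau(z,\cdot,\cdot)]$, and let $z_0\in Z$ lie in the closure of $\{F\le1\}$.

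Then $F$ is finite and smooth near $z_0$. Moreover, there is a finite measure $\pi$ on $U\times\Delta$, of mass at least $F(z_0)$ and concentrated on $\{\tau(z_0,\cdot,\cdot)>1-\varepsilon\}$, such that

$$R_j:=\partial^jF(z_0)-\int\partial^j\tau(z_0,\cdot,\cdot)\,\mathrm d\pi$$

vanishes for $j=1$. If $j\ge2$ and the $z$-derivatives of $\tau$ of orders $1,\dots,j-1$ are bounded by $K$ at $z_0$, then $|R_j|\le K^C$. The constant $C$ depends only on $j,\varepsilon,b,\omega$.

*Proof.* Below, $C$ denotes constants with this dependence. Since $K\ge2$, constant factors can be absorbed into $K^C$. Define

$$a:=1/\ell,\qquad H(z,u):=\Big(\int a(\tau(z,u,\cdot))\,\mathrm d\nu\Big)^{-1},\qquad\underline\tau(z,u):=\min_d\tau(z,u,d).$$

For $0<\rho\le1$ we have

$$\ell(\underline\tau)\le H\le b^{-1}(K/\rho)^\omega\,\ell(\underline\tau+\rho). \tag{12}$$

The first inequality follows from monotonicity of $a$. The second follows by restricting the integral to the ball of radius $\rho/K$ about a minimizing $d$. For $0<\rho\le\varepsilon$, the definition of $\ell$ gives

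$$e^{1/\rho-1/\varepsilon}\le\ell(1+\varepsilon-\rho)=\frac1{\ell(1-\varepsilon+\rho)}\le e^{1/\rho}. \tag{13}$$

*Step 1: the upper barrier is not reached.* Put $\theta:=1/(C_0\ln K)$. Choose $C_0$, depending only on $\varepsilon,b,\omega$, so large that for all $K\ge2$,

$$\theta\le\varepsilon/2,\qquad b(\theta/K)^\omega e^{1/(2\theta)-1/\varepsilon}>1.$$

This is possible because the last product is at least $be^{-1/\varepsilon}C_0^{-\omega}K^{C_0/2-2\omega}$.

Suppose that $\underline\tau(z,u)\ge1+\varepsilon-\theta$. Then $\underline\tau(z,\cdot)\ge1+\varepsilon-2\theta$ on the ball of radius $\theta/K$ about $u$, and (12) and (13) give $F(z)>1$. By continuity, it follows that $\underline\tau(z_0,\cdot)\le1+\varepsilon-\theta$. Hence there is an open ball $Z_0$ about $z_0$, with closure in $Z$, such that
$$\underline\tau\le1+\varepsilon-\theta/2\quad\text{on }Z_0\times U.$$

*Step 2: decay at the lower barrier.* On $Z_0\times U$, put $\delta:=\underline\tau-1+\varepsilon\le1$. If $\delta\le0$, letting $\rho\to0$ in (12) and (13) gives $H=0$. If $\delta>0$, we claim that

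$$H\le K^C\delta^{-\omega}e^{-1/(2\delta)}. \tag{14}$$

For $\delta\le\theta/4$, take $\rho=\delta$ in (12) and use (13). For $\delta>\theta/4$, take $\rho=\theta/4$ to obtain $H\le b^{-1}(4K/\theta)^\omega e^{4/\theta}\le K^C$. In this case $\delta^{-\omega}e^{-1/(2\delta)}\ge K^{-2C_0}$, so (14) again follows. In particular, $H\le K^C\delta$ where $\delta>0$.

*Step 3: derivatives.* The function $a$ is smooth on $(1-\varepsilon,\infty)$, and

$$|a^{(i)}(t)|\le C\delta^{-2i}(1+a(t))\qquad(t\ge1-\varepsilon+\delta,\ \ 0<\delta\le1,\ \ i\le j). \tag{15}$$

For $t\le1$, this follows by differentiating the exponential. For $t\ge1$, every derivative of $a$ is bounded.

On the open set where $\delta(\cdot,u)>0$, the function $H(\cdot,u)$ is therefore smooth. By the chain rule, $\partial^jH$ is a sum of at most $C$ terms of the form

$$\pm H^{q+1}\prod_{p=1}^q\int a^{(i_p)}(\tau)\,Q_p\,\mathrm d\nu,\qquad1\le q\le j,\quad\sum_pi_p\le j.$$

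Each $Q_p$ is a product of $z$-derivatives of $\tau$, and the orders of all the derivatives in one term add up to $j$. By (15) and then (14), such a term is bounded by

$$CH(1+H)^j\delta^{-2j}\prod_p\sup_d|Q_p|\le K^C\delta\prod_p\sup_d|Q_p|. \tag{16}$$

Lemma 2 shows that $H(\cdot,u)$ is smooth on $Z_0$. By (16), each of its derivatives is bounded uniformly in $(z,u)$. We may thus differentiate $F=\int H\,\mathrm d\mu$ under the integral sign any number of times.

The only term of $\partial^jH$ containing a derivative of $\tau$ of order $j$ is $H^2\int|a'(\tau)|\,\partial^j\tau\,\mathrm d\nu$. Let $\pi$ have density $H^2|a'(\tau)|$, evaluated at $z_0$, with respect to $\mu\otimes\nu$ where $\delta>0$, and density zero elsewhere. This measure is finite by (14) and (15). Since $|a'|\ge a$, its mass is at least $\int H\,\mathrm d\mu=F(z_0)$. The other terms are absent for $j=1$. For $j\ge2$, they are bounded by $K^C$ because of (16). ∎

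### B. Propagation of smoothness

**Theorem 10.** Suppose that $g$ is smooth on $\mathcal X\setminus\mathcal A$ and that $\mathcal V$ is smooth near $\mathcal A$. Then $\mathcal V$ is smooth on $\mathcal D$, and $\mathcal W$ satisfies (10) as an ordinary equality on $\mathcal D\setminus\mathcal A$.

*Proof.* Choose $m,c>0$ such that $\mathcal V$ is smooth on $\{\mathcal V<m\}$ and $g\ge2c$ on $\{\mathcal V\ge m\}$. Suppose that $\mathcal V$ is smooth on $\{\mathcal V<l\}$ for some $l\ge m$, and let $l\le\mathcal V(x_0)<l+c/2$.

Take a smooth nondecreasing function $\chi$ that is the identity below $l-c/3$ and constant above $l-c/6$, including at infinity. Then $v:=\chi\circ\mathcal V$ is smooth on $\mathbb R^n$. Since $\mathcal V(x_0)<l-c/3+g(x_0)/2$, Lemma 3(2) gives
$$\Phi(x,s,\mathcal V)=\Phi(x,s,v)=:F(x,s)$$
near $z_0:=(x_0,\mathcal V(x_0))$.

By (5), the point $z_0$ lies in the closure of $\{F\le1\}$. Lemma 9 shows that $F$ is smooth near $z_0$. Then (5) and continuity of $\mathcal V$ give $F(x,\mathcal V(x))=1$ near $x_0$. Furthermore,
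$$\partial_sF(z_0)=\pi(U\times\Delta)/g(x_0)>0.$$
By the implicit function theorem, $\mathcal V$ is smooth near $x_0$.

Thus $\mathcal V$ is smooth on $\{\mathcal V<l+c/2\}$, and induction gives smoothness on $\mathcal D$. Finally, for any $x_0\in\mathcal D\setminus\mathcal A$, repeating the argument with $l>\mathcal V(x_0)+c$ gives $\Phi(x_0,\mathcal V(x_0),\mathcal V)=1$. ∎

To cross the boundary of $\mathcal D$, we need the cost to control the derivatives of the data.

**Assumption 5.** The cost $g$ is smooth on $\mathcal X\setminus\mathcal A$. For each neighborhood $\mathcal N$ of $\mathcal A$ and each $j\ge1$, there is $C$ such that $|\partial^jg(x)|$, $\|\partial_x^jf(x,u,d)\|$ and $L(x)$ are at most $e^{Cg(x)}$ for all $x\in\mathcal X\setminus\mathcal N$, $u\in U$ and $d\in\Delta$.

**Theorem 11.** Suppose that Assumption 5 holds and that $\mathcal V$ is smooth near $\mathcal A$. For each $r\in\mathbb N$ there is $\kappa_r$ such that $1-\exp(-\kappa\mathcal V)$ is $C^r$ on $\mathbb R^n$ for all $\kappa>\kappa_r$. This function is the solution of (10) for the cost $\kappa g$. Moreover, $1-\exp(-\mathcal V^2)$ is smooth on $\mathbb R^n$.

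*Proof.* By Theorem 10, $\mathcal V$ is smooth on $\mathcal D$. Let $N_j(x)$ be the largest absolute value of its partial derivatives of order $j$ at $x$. We prove by induction on $j\ge1$ that

$$N_j\le P_j\exp(\Lambda_j\mathcal V)\quad\text{on }\mathcal D \tag{17}$$

for some positive constants $P_j,\Lambda_j$. Assume (17) for all positive orders below $j$.

Choose $c>0$ with $g\ge2c$ on $\{\mathcal V\ge1\}$. Fix $x_0\in\mathcal D$ with $l:=\mathcal V(x_0)\ge1$, and note that $2c\le g(x_0)\le2l$. Constants $C$ below do not depend on $x_0$.

Fix a smooth nondecreasing $\chi$ that is the identity on $(-\infty,0]$ and constant on $[1,\infty]$. Define

$$v:=l+\chi(\mathcal V-l),\qquad\tau(x,u,d):=\frac{\mathcal V(x)-v(f(x,u,d))}{g(x)}.$$

By Lemma 3(2) and Theorem 10, $\mathcal M[\tau(x,\cdot,\cdot)]=1$ for all $x$ near $x_0$.

If $j\ge2$, the induction hypothesis bounds the derivatives of $v$ of orders below $j$ by $e^{Cl}$ on $\mathbb R^n$. Together with Assumption 5, this allows us to apply Lemma 9 near $x_0$ with $K=e^{Cl}$. If $j=1$, any valid $K$ will do, because $R_1=0$. In both cases, normalizing $\pi$, whose mass is at least one, gives a probability measure $\bar\pi$ with

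$$\Big|\int\partial^j\tau(x_0,\cdot,\cdot)\,\mathrm d\bar\pi\Big|\le e^{Cl}. \tag{18}$$

For $\bar\pi$-almost every $(u,d)$, the point $y=f(x_0,u,d)$ satisfies $v(y)<l-g(x_0)/2$. Hence $v=\mathcal V$ near $y$.

Differentiate the identity $\mathcal V=g\tau+v\circ f$ at $x_0$. The terms containing derivatives of $v$ of order $j$ are bounded in total by $e^{Cg(x_0)}N_j(y)$. Apart from $g\,\partial^j\tau$, all other terms are bounded by $e^{Cl}$. Integrating against $\bar\pi$ and using (18), we obtain

$$N_j(x_0)\le e^{Cg(x_0)}\sup\{N_j(y):\mathcal V(y)\le l-g(x_0)/2\}+e^{Cl}. \tag{19}$$

Choose $\Lambda_j$ so large that $\exp(2c(C-\Lambda_j/2))\le1/2$. Choose $P_j\ge2$ so that $N_j\le P_j$ on the compact set $\{\mathcal V\le1\}$. If (17) holds on $\{\mathcal V\le1+kc\}$ and $l\le1+(k+1)c$, then (19) gives
$$N_j(x_0)\le\tfrac12P_je^{\Lambda_jl}+e^{Cl}\le P_je^{\Lambda_jl}.$$
Induction on $k$ proves (17).

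Put $\kappa_r:=r\max_{j\le r}\Lambda_j$. On $\mathcal D$, the derivatives of $e^{-\kappa\mathcal V}$ of order at most $r$ are $O(e^{(\kappa_r-\kappa)\mathcal V})$. Those of $e^{-\mathcal V^2}$ are $O((1+\mathcal V)^re^{\kappa_r\mathcal V-\mathcal V^2})$. Since $\mathcal V\to\infty$ at $\partial\mathcal D$, Lemma 2 gives both smoothness claims.

Finally, $\Phi$ is unchanged when $s$, $v$ and $g$ are all multiplied by $\kappa$. Hence the cost $\kappa g$ has value function $\kappa\mathcal V$. ∎

### C. Choosing the stage cost

A *smooth local CLF* is a smooth function $Y:\mathbb R^n\to[0,\infty)$ with zero set $\mathcal A$ such that, for some $m_0>0$:

- $\{Y\le m_0\}$ is a compact subset of $\mathcal X$;
- $BY=0$ on $\mathcal A$, and $BY<Y$ on $\{0<Y\le m_0\}$.

**Lemma 12.** Let $Y$ be a smooth local CLF. For each $x$ with $0<Y(x)<m_0$, the equation
$$\mathcal M\big[(Y(x)-Y(f(x,\cdot,\cdot)))/q\big]=1$$
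has a unique root $q=g_Y(x)>0$, and $g_Y$ is smooth. If a stage cost $g$ equals $g_Y$ on $\mathcal N\setminus\mathcal A$ for some neighborhood $\mathcal N$ of $\mathcal A$, then Assumption 3 holds and $\mathcal V=Y$ near $\mathcal A$.

*Proof.* Denote the left side by $F(x,q)$. By (4), it is infinite for small $q>0$ and zero for $(1-\varepsilon)q>Y(x)-BY(x)$. By (3), there is a unique $g_Y(x)>0$ such that $F>1$ for smaller $q$ and $F<1$ for larger $q$. Moreover,

$$(1-\varepsilon)g_Y\le Y-BY. \tag{20}$$

By Lemma 9, $F$ is smooth near $(x,g_Y(x))$. Hence $F=1$ at that point, and the same lemma gives $\partial_qF\le-(1-\varepsilon)/q<0$ there. The implicit function theorem shows that $g_Y$ is smooth.

Choose $m_1\in(0,m_0)$ with $\{Y\le m_1\}\subseteq\mathcal N$. A feedback attaining $BY$ keeps this set invariant. Summing (20) along its trajectories gives $J\le2Y$ on the set, so Assumption 3 holds.

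Choose $m\in(0,m_1]$ such that $g\ge2m$ on $\{Y>m_1\}$. On $\{0<Y\le m_1\}$, we have $TY=Y$. On $\{Y>m_1\}$, both $Y$ and $TY$ are at least $m$. Thus $Y\wedge m=TY\wedge m$ outside $\mathcal A$. Applying Lemma 6 to $Y$ and $\mathcal V$ in both orders gives $Y\wedge m=\mathcal V\wedge m$. ∎

**Theorem 13.** Under Assumptions 1, 2 and 4, a smooth local CLF exists. For every smooth local CLF $Y$, there is a stage cost satisfying Assumptions 3 and 5 whose value function equals $Y$ near $\mathcal A$.

*Proof.* The first part adapts the smoothing and flattening procedure of converse Lyapunov theory [14], [20].

Let $g_1$ be a cost from Remark 1, and let $V$ be its value function. On $\mathcal D\setminus\mathcal A$, define
$$\eta(y):=\tfrac18\inf\{g_1(x):V(x)\ge V(y)\}.$$
This function is locally bounded away from zero, and $\eta\le g_1/8\le V/4$. A partition of unity provides a smooth $\tilde V$ on $\mathcal D\setminus\mathcal A$ with $|\tilde V-V|\le\eta$. Set $\tilde V:=V$ elsewhere. Then $\frac34V\le\tilde V\le\frac54V$, so $\tilde V$ is continuous and has compact sublevel sets.

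Let $x\in\mathcal D\setminus\mathcal A$, and let $y$ be any successor of $x$ under the feedback (8) for $V$. Since $V(y)\le V(x)$, the approximation errors at $x$ and $y$ are both at most $g_1(x)/8$. Therefore

$$\tilde V(y)\le\tilde V(x)-g_1(x)/4. \tag{21}$$

For $i\ge1$, take a smooth $\chi_i$ that is zero on $[0,2^{-i-1}]$, one on $[2^{1-i},\infty]$, and strictly increasing in between. Each $\chi_i\circ\tilde V$ is smooth on $\mathbb R^n$ and constant outside a compact set. Choose $c_i>0$ such that $c_i\chi_i\circ\tilde V$ has $C^i$ norm at most $2^{-i}$.

Then $Y:=\sum_ic_i\chi_i\circ\tilde V$ is smooth, and $\sum_ic_i\chi_i$ is strictly increasing on $[0,1]$. By (21), and by (8) on $\mathcal A$, the function $Y$ is a smooth local CLF with $m_0=\sum_ic_i\chi_i(1/2)$.

For the second part, let $Y$ be any smooth local CLF. Choose a continuous $\psi(x)\ge1+\|x\|$ that dominates $L(x)$ and all $x$-derivatives of $f$ of order at most $\|x\|$, uniformly in $(u,d)$. This is possible because these quantities are locally bounded.

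Take smooth functions $\phi_i\ge0$, $i\ge1$, with compact supports in $\mathcal X$, whose positivity sets cover $\mathcal X$. Scale them so that $\|\phi_i\|_{C^i}\le2^{-i}$ and $\phi_i\psi\le2^{-i}$. The sum $\phi:=\sum_i\phi_i$ is smooth, has bounded derivatives, and is positive exactly on $\mathcal X$. Thus $g_\infty:=1/\phi$ satisfies
$$g_\infty\ge\psi,\qquad|\partial^jg_\infty|\le C_jg_\infty^{j+1}\quad\text{on }\mathcal X.$$

Let $\zeta:\mathbb R^n\to[0,1]$ be smooth, equal to one near $\mathcal A$, and compactly supported in $\{Y<m_0\}$. Define
$$g:=\zeta g_Y+(1-\zeta)g_\infty$$
outside $\mathcal A$, and $g:=0$ on $\mathcal A$. By (20), $g$ is continuous at $\mathcal A$, so it is a stage cost.

The bounds on $g$ in Assumption 5 follow from those on $g_\infty$ outside the support of $\zeta$, and from compactness on that support. The bounds on $f$ and $L$ follow from $g\ge\psi$ for large $\|x\|$, and from local boundedness elsewhere. In both cases we use that $g$ is bounded away from zero outside $\mathcal N$. Lemma 12 completes the proof. ∎

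Combining Theorems 4, 5, 7, 10, 11 and 13 gives the following result.

**Corollary 1.** Let Assumptions 1, 2 and 4 hold, and let $r\in\mathbb N$. There is a stage cost for which (10) has a unique solution $\mathcal W$ vanishing continuously at $\mathcal A$, and:

1. $\{\mathcal W<1\}=\mathcal D$, and $B\mathcal W<\mathcal W$ on $\mathcal D\setminus\mathcal A$;
2. $\mathcal W$ is $C^\infty$ on $\mathcal D$ and $C^r$ on $\mathbb R^n$;
3. (10) holds as an ordinary equality on $\mathcal D\setminus\mathcal A$.

Any sufficiently large multiple of the cost in Theorem 13 has these properties.

## IX. Examples

In this section, two scalar examples show that neither of the usual equations provides both smoothness and exactness. In both, $\mathcal X=\mathbb R$, $\mathcal A=\{0\}$ and $g(x)=x^2$.

### A. The min–max value can have a kink

Let $U=\{-1,1\}$ with no disturbance, and let $f(x,u)=\chi(x)(x-1+u/4)$. Here $\chi$ is smooth and compactly supported, zero on $[-1/2,1/2]$, and one near $x=1$. On $[-1/2,1/2]$, we have $J(x)=\mathcal V(x)=x^2$. Near $x=1$,

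$$J(x)=x^2+\big(|x-1|-\tfrac14\big)^2.$$

Thus $J$ is not differentiable at $1\in\mathcal D$. For the same cost, $\mathcal V$ is smooth on all of $\mathcal D$ by Theorem 10.

### B. Log-sum-exp smoothing can give the wrong domain

Let $\Delta=[0,1]$ with no input, let $\nu$ be Lebesgue measure, and let $f(x,d)=d\,(x^2\wedge1)$. Trajectories from $|x|<1$ converge to zero, while $d_k\equiv1$ keeps the others at $1$ after one step. Hence $\mathcal D=(-1,1)$.

For any $p>0$, the smoothed equation

$$v(x)=x^2+\frac1p\ln\int_\Delta e^{pv(f(x,d))}\,\mathrm d\nu(d)$$

is solved by $v_p(x):=p^{-1}\ln\mathbb E\exp(p\sum_kx_k^2)$, where the $d_k$ are independent with law $\nu$. Since $0\le v_p\le J$, this solution vanishes continuously at zero.

For any initial state, $(x_k)_{k\ge1}$ is nonincreasing and satisfies $0\le x_k\le\prod_{i=0}^{k-1}d_{k-1-i}^{\,2^i}$. Let $S$ count the indices $k\ge1$ with $x_k>1/e$. Then

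$$\mathbb P(S\ge k)\le\prod_{i=0}^{k-1}\big(1-e^{-2^{-i}}\big)\le2^{-k(k-1)/2},\qquad\sum_{k\ge1}x_k^2\le S+1.$$

The variable $S$ therefore has exponential moments of all orders. Hence $v_p$ is finite on all of $\mathbb R$, for every $p$. In contrast, Theorem 5 gives $\{\mathcal V<\infty\}=(-1,1)$.

## X. Conclusion

We introduced a Zubov equation without minima or maxima that exactly characterizes the safe robust DOS of a continuous discrete-time system with a locally asymptotically stabilizable compact target. Its solution is unique and continuous, and the associated value function lies within a factor $1\pm\varepsilon$ of the min–max value. Under Assumption 4, a suitable stage cost makes the solution smooth on the DOS and $C^r$ across its boundary.

For other stage costs, we have shown only that smoothness near the target propagates outward. It remains to determine when a prescribed cost, such as a quadratic one, gives smoothness near the target. Efficient quadrature for the two means, and their use in neural network training and verification, are further topics for future work.
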